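# On the Attractors of Imitation Learning: Universality for Linear Quadratic Regulators

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what generative adversarial imitation learning for linear quadratic regulators does when it does not converge. Its objective is gradient dominated in the policy, is strongly concave in the cost, and has a single stationary point. We show that the alternating gradient algorithm can nevertheless reproduce arbitrary dynamics. Fix any stepsize ratio, any positive regularization strength, and any smooth flow on a closed manifold. We construct a single-input plant on which, for all sufficiently small stepsizes, the algorithm has an attracting invariant manifold carrying that flow, up to one extra phase variable and an arbitrarily small $C^1$ error. We also obtain an attracting cycle with seven states, exponentially many spurious attractors, and chaos. All of these persist under perturbation of the plant, and every policy along the way is stabilizing.

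## 1 Introduction

Imitation learning seeks a policy that behaves like a demonstrating expert. Generative adversarial imitation learning (GAIL) (Ho and Ermon, 2016) trains two objects against each other: a cost function that tries to tell the learner from the expert, and a policy that tries to do well under that cost. In practice the two take turns making gradient steps, and training often oscillates.

Cai, Hong, Chen and Wang (2019) proposed the linear quadratic regulator (LQR) as a setting in which to understand this behavior. There the objective is strongly concave in the cost, satisfies a Polyak–Łojasiewicz (PL) inequality in the policy, and has a unique saddle point. They prove global convergence when the ratio of the two stepsizes lies in a window that depends on the plant, under a further condition that makes the window nonempty. Yang, Kiyavash and He (2020) use the same problem as an example of the two-sided PL condition, under which they prove linear convergence for suitably separated stepsizes. One might expect such restrictions to be artifacts of the proofs, or at worst to exclude a simple oscillation around the expert. This suggests a question: *which long-run behaviors can GAIL have on an LQR when both stepsizes are arbitrarily small?*

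We show that essentially all behaviors occur. For every stepsize ratio and every positive regularization strength, there are single-input plants on which the algorithm has

1. an attracting manifold that reproduces any prescribed smooth flow to any prescribed accuracy;
2. $2^n-1$ attracting tori with $6n+1$ states, and in particular an attracting cycle with seven states;
3. a chaotic attractor, with a positive Lyapunov exponent from an open set of initializations.

The usual explanations for unstable training do not apply to these examples. Gradients are exact, every policy is stabilizing, the projection is never active, and the regularizer is centered at the true cost. The saddle point recovers the expert exactly and is locally attracting. Even so, the time-averaged excess cost stays above a positive constant that does not depend on the stepsize.

The plants are simple. One state coordinate stores the last action, the others evolve on their own, and the expert does nothing. Near the saddle point, entries of the policy pair up with entries of the cost to form oscillators. Feedback through the stored action multiplies these oscillations together. We tune their frequencies so that the products resonate, and we use strongly damped oscillators to evaluate polynomials in the amplitudes of the others. Gradient dominance does not prevent this, because the cost oscillates faster than the policy can adapt to it.

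The closest earlier result is due to Mourrat (2026), who constructs a two-sided PL function whose descent-ascent flow has periodic orbits. That function is built for the purpose, its cycles are neutrally stable, and discrete algorithms are left open. Attracting cycles are known for other designed minimax objectives (Hsieh et al., 2021; Ha, 2026), and recurrence is known for hidden bilinear games (Vlatakis-Gkaragkounis et al., 2019). Mazumdar et al. (2019) observe cycles around unstable equilibria of general-sum linear quadratic games. Andrade et al. (2021) show that replicator dynamics in general matrix games approximate arbitrary flows over finite horizons. Our game is zero-sum with a single, stable equilibrium, and only the plant is ours to choose. To our knowledge, no failure of convergence at small stepsizes was known for it.

Realizing prescribed dynamics inside a restricted model class goes back to Smale (1976). We follow the general plan of polynomial approximation and persistence used, for example, by Torres de Lizaur (2022). Using fast variables to generate nonlinear terms is also a known device (see Kozlov and Vakulenko, 2013), and resonant triads are classical in wave theory (Craik, 1985). Our contribution is to find a freely programmable system of such triads inside the LQR objective.

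Sections 2 and 3 set up the problem and the algorithm. Section 4 states the results, and §5 derives them from lemmas that are proved in §A–§E. The standard tools that we use are stated in §F.

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm. The imaginary unit is $\mathrm i$, and $\mathbb S=\mathbb R/2\pi\mathbb Z$. For a multi-index $\alpha$, we put $|\alpha|=\sum_j\alpha_j$ and $z^\alpha=\prod_jz_j^{\alpha_j}$. The unit multi-indices are $e_j$.

## 2 Background

### 2.1 Linear Quadratic Regulator

A single-input *plant* is a triple $(A,B,\Sigma_0)$ with $A\in\mathbb R^{d\times d}$, $B\in\mathbb R^d$, $(A,B)$ stabilizable, and $\Sigma_0\succ0$. It describes the system $x_{t+1}=Ax_t+Bu_t$ with $\mathbb E[x_0x_0^\top]=\Sigma_0$. A policy is a row vector $K$, acting by $u_t=-Kx_t$. Let $\mathcal K$ be the set of policies for which $A-BK$ has spectral radius less than one. For $K\in\mathcal K$, the matrix $\Sigma_K=\sum_t\mathbb E[x_tx_t^\top]$ is the unique solution of
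$$\Sigma_K=\Sigma_0+(A-BK)\Sigma_K(A-BK)^\top. \tag{2.1}$$
Under a positive definite cost parameter $\theta=(Q,R)$, the total cost is
$$C(K;\theta)=\langle V(K),\theta\rangle,\qquad V(K)=(\Sigma_K,\ K\Sigma_KK^\top).$$

Throughout, the true cost is $\tilde\theta=(I,1)$, and the expert $K_{\rm E}$ minimizes $C(\cdot;\tilde\theta)$. We use two consequences of the cost difference formula of Fazel et al. (2018). Every stationary point of $C(\cdot;\theta)$ is a global minimizer, and
$$C(K;\tilde\theta)-C(K_{\rm E};\tilde\theta)\ge\sigma_{\min}(\Sigma_0)\,|K-K_{\rm E}|^2. \tag{2.2}$$

### 2.2 Attracting Invariant Manifolds

A closed manifold is compact and has no boundary. We allow its components to have different dimensions.

Let $\Psi$ be a $C^1$ diffeomorphism between open subsets of a Euclidean space $E$, and let $\mathcal N$ be a closed $C^1$ submanifold with $\Psi(\mathcal N)=\mathcal N$. We call $\mathcal N$ *normally attracting* if there are constants $C_0\ge1$ and $0<\kappa_1<\kappa_2\le1$ such that, for all $p\in\mathcal N$ and $i\ge0$,

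- the map induced by $D\Psi^i(p)$ on $E/T_p\mathcal N$ has norm at most $C_0\kappa_1^i$;
- $|D\Psi^i(p)w|\ge C_0^{-1}\kappa_2^i|w|$ for all $w\in T_p\mathcal N$.

**Definition 2.1.** Let $\mathcal X$ be a closed manifold and $\mathcal O$ a $C^1$-open set of diffeomorphisms of $\mathcal X$. The map $\Psi$ *realizes* $\mathcal O$ on $\mathcal N$ if $\mathcal N$ is normally attracting, does not contain the origin, and is the image of a $C^1$ embedding $h$ of $\mathcal X$ with $h^{-1}\circ\Psi\circ h\in\mathcal O$.

This property survives linear changes of coordinates and $C^1$-small perturbations of $\Psi$ (Lemma F.1). In the space of pairs $(K,\theta)$, we place the origin at $(K_{\rm E},\tilde\theta)$.

## 3 Algorithm

### 3.1 Minimax Formulation

Fix $\gamma>0$ and $0<\vartheta_-<1<\vartheta_+$, and let
$$\Theta=\{(Q,R):\vartheta_-I\preceq Q\preceq\vartheta_+I,\ \ \vartheta_-\le R\le\vartheta_+\}.$$
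We study the problem of Cai et al. (2019) with a quadratic regularizer centered at the true cost:
$$\min_{K\in\mathcal K}\max_{\theta\in\Theta}\ \ C(K;\theta)-C(K_{\rm E};\theta)-\frac\gamma2|\theta-\tilde\theta|^2. \tag{3.1}$$
With this choice of center the regularizer introduces no bias, and $(K_{\rm E},\tilde\theta)$ is a saddle point.

### 3.2 Gradient Algorithm

The alternating gradient algorithm with stepsizes $\eta$ and $\lambda$ is
$$\begin{aligned}K_{i+1}&=K_i-\eta\nabla_KC(K_i;\theta_i),\\ \theta_{i+1}&=\Pi_\Theta\bigl[\theta_i+\lambda\bigl(V(K_{i+1})-V(K_{\rm E})-\gamma(\theta_i-\tilde\theta)\bigr)\bigr],\end{aligned} \tag{3.2}$$
where $\Pi_\Theta$ is the Euclidean projection. We write $G$ for the map $(K_i,\theta_i)\mapsto(K_{i+1},\theta_{i+1})$ and $\rho=\lambda/\eta$ for the stepsize ratio. On $\mathcal K\times\operatorname{int}\Theta$, the algorithm discretizes the flow
$$\dot K=-\nabla_KC(K;\theta),\qquad\dot\theta=\rho\bigl(V(K)-V(K_{\rm E})-\gamma(\theta-\tilde\theta)\bigr). \tag{3.3}$$

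## 4 Main Results

The constants $\gamma,\rho>0$ and $\vartheta_\pm$ are arbitrary, and they are fixed before the plant is chosen.

### 4.1 Local Convergence

We first record that the saddle point is always well behaved. Its uniqueness is due to Cai et al. (2019).

**Lemma 4.1.** For every plant, $(K_{\rm E},\tilde\theta)$ is the only fixed point of $G$. For small $\eta$, it attracts a neighborhood at a linear rate.

*Proof.* The proof is in §A. ∎

### 4.2 Universality

The next definition describes what it means for prescribed dynamics to capture the algorithm.

**Definition 4.2.** A plant *sustains* $\mathcal O$ if there are constants $T,\eta_0,\delta>0$, an open set $\mathcal U$, and a compact set $\mathcal Z\subset\mathcal K\times\operatorname{int}\Theta$ not containing the saddle point, such that the following hold for all $0<\eta<\eta_0$.

(i) $G^{\lceil T/\eta\rceil}$ realizes $\mathcal O$ on a manifold $\mathcal N_\eta\subset\mathcal U$, each component of which is invariant under $G$.

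(ii) Every run of (3.2) started in $\mathcal U$ stays in $\mathcal Z$ and converges to $\mathcal N_\eta$.

(iii) Every such run satisfies
$$\liminf_{m\to\infty}\frac1m\sum_{i=1}^m\bigl(C(K_i;\tilde\theta)-C(K_{\rm E};\tilde\theta)\bigr)\ge\delta.$$

The plant sustains $\mathcal O$ *robustly* if the same constants and sets work for all $(A,B,\Sigma_0,\gamma,\rho)$ near the given ones.

**Theorem 4.3 (Universality).** Let $\Phi$ be the time-one map of a smooth vector field on a closed manifold $\mathcal M$. Let $\mathcal O$ be any $C^1$-open neighborhood of $\Phi\times\mathrm{id}$ among the diffeomorphisms of $\mathcal M\times\mathbb S$. Then some single-input plant robustly sustains $\mathcal O$.

*Proof.* The proof is in §5.3. ∎

The factor $\mathbb S$ is the phase of a fast oscillation, and the prescribed flow governs its slowly varying amplitudes. This factor cannot be dropped in general. The flow (3.3) has no equilibrium other than the saddle point, so any closed invariant manifold that avoids this point has Euler characteristic zero.

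Controllable pairs $(A,B)$ are dense, so by robustness the plant may be taken controllable. The proof of (i) and (ii) also applies to the simultaneous gradient and extragradient methods, since it uses only that the update is a smooth, consistent one-step discretization of (3.3).

### 4.3 Cycles and Chaos

For simple target dynamics the construction gives explicit dimensions.

**Theorem 4.4 (Spurious Attractors).** For $n\ge1$, let $\mathcal X$ be the disjoint union of the tori $\mathbb S^{|J|}$ over all nonempty $J\subseteq\{1,\dots,n\}$. Some single-input plant with $d=6n+1$ robustly sustains the set of all diffeomorphisms of $\mathcal X$. Thus the algorithm has $2^n-1$ disjoint attracting invariant tori. For $d=7$, it has an attracting invariant circle that contains no fixed point.

**Corollary 4.5 (Chaos).** There are a nonempty open set of single-input plants and a nonempty open set $\mathcal U$ such that, for all small $\eta$, the map $G$ has an attractor of positive topological entropy and
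$$\liminf_{i\to\infty}\frac1i\log\|DG^i(p)\|>0\qquad\text{for every }p\in\mathcal U.$$

*Proof.* Both statements are proved in §5.4. ∎

The regularizer, although introduced to improve the geometry, is necessary for attractors of this kind. If $\gamma=0$ and the projection is inactive, then
$$\langle\tilde\theta,\theta_{i+1}-\theta_i\rangle=\lambda\bigl(C(K_{i+1};\tilde\theta)-C(K_{\rm E};\tilde\theta)\bigr).$$
Since $\Theta$ is bounded, the excess costs are then summable, so (ii) and (iii) cannot both hold.

Our results are consistent with the convergence theorems cited in §1, whose hypotheses depend on the plant. They show that such dependence is unavoidable: no pair $(\rho,\gamma)$ with $\gamma>0$ is safe for all plants with seven states, however small the stepsizes are.

Our plants are ill conditioned, and their attractors lie close to the saddle point, so $\delta$ is small compared with the expert's cost. We do not know whether attractors with a large relative excess cost exist, or whether seven is the smallest dimension that admits a cycle.

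## 5 Proof Sketch

We pass from plants to coupled oscillators, from oscillators to polynomial vector fields, and from polynomial vector fields to arbitrary flows. Together with the appendix, this section gives complete proofs.

### 5.1 Reduction to Coupled Oscillators

We work with plants in which the coordinate along $B$ stores the last action and affects nothing else. Their objective has a closed form.

**Lemma 5.1.** Suppose that $A$ has spectral radius less than one, $|B|=1$, $AB=0$, and $B^\top A=0$. Let $\Sigma_{\rm E}$ solve $\Sigma_{\rm E}=\Sigma_0+A\Sigma_{\rm E}A^\top$, and write $k=K^\top$ and $s=KB$. Then $\mathcal K=\{|s|<1\}$, $K_{\rm E}=0$, and
$$V(K)-V(K_{\rm E})=(-gB^\top-Bg^\top+UBB^\top,\ U),$$
where
$$g=(I+sA)^{-1}A\Sigma_{\rm E}k,\qquad U=\frac{k^\top\Sigma_{\rm E}k-2s\,k^\top g}{1-s^2}.$$

*Proof.* The proof is in §B. ∎

The factor $(I+sA)^{-1}$ supplies the nonlinearity that we exploit. Let $\Omega$ be an $N\times N$ diagonal matrix with positive integer diagonal entries, and let $S\succ0$ be diagonal. Let $M\in\mathbb R^{N\times N}$ and $c\in\mathbb R^N$. With $\ell=c^\top\xi+\xi_0$, consider the oscillator system
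$$\begin{aligned}\dot\xi&=-\epsilon^{-1}\Omega y-\ell M^\top y-(y^\top M\xi+\ell/2)\,c-4S\xi,\\ \dot y&=\epsilon^{-1}\Omega\xi+\ell M\xi-y,\\ \dot\xi_0&=-y^\top M\xi-\ell/2,\qquad\qquad\dot v=-v.\end{aligned} \tag{5.1}$$
Here $\xi,y\in\mathbb R^N$ and $\xi_0\in\mathbb R$. The passive variable $v$ has dimension $d(d+1)/2+1-N$, where $d=2N+1$.

Write (5.1) as $\dot X=\epsilon^{-1}\mathcal JX+F_0(X)$. The matrix $\mathcal J$ is skew-symmetric, and $e^{2\pi\mathcal J}=I$. The averaged vector field is
$$\bar F_0(X)=\frac1{2\pi}\int_0^{2\pi}e^{-\varphi\mathcal J}F_0(e^{\varphi\mathcal J}X)\,d\varphi. \tag{5.2}$$

**Lemma 5.2.** Let $\gamma=1/\rho$, and suppose that the time-$T$ map of $\bar F_0$ realizes $\mathcal O$. Then there is a plant with $d=2N+1$ for which the time-$T$ map of the flow (3.3) on $\mathcal K\times\operatorname{int}\Theta$ realizes $\mathcal O$.

*Proof.* The proof is in §C. ∎

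### 5.2 Realization of Polynomial Vector Fields

The oscillators can be programmed to follow any vector field of the following type.

**Condition 5.3.** Let $\omega_1<\dots<\omega_n<2\omega_1$ be positive integers, and put $\omega_\alpha=\sum_j\alpha_j\omega_j$. Let $\mathcal I$ be a finite set of nonzero multi-indices that contains $e_1,\dots,e_n$, and contains $\beta$ whenever $0\ne\beta\le\alpha\in\mathcal I$. The vector field $P$ on $\mathbb C^n$ has components
$$P_j(z)=-z_j+\sum_{\alpha,\beta\in\mathcal I:\ \omega_\alpha-\omega_\beta=\omega_j}p_{\alpha\beta}\,z^\alpha\bar z^\beta,\qquad p_{\alpha\beta}\in\mathbb R.$$

We associate with $P$ the system
$$\dot z=P(z),\qquad\dot\xi_0=-\xi_0/2. \tag{5.3}$$

**Lemma 5.4.** Under Condition 5.3, suppose that the time-$T$ map of (5.3) realizes $\mathcal O$. Then there are $\Omega,S,M,c$ with $N=|\mathcal I|$ for which the time-$T$ map of $\bar F_0$ realizes $\mathcal O$.

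*Proof.* The proof is in §D. ∎

The last lemma returns from the flow to the algorithm.

**Lemma 5.5.** If the time-$T$ map of the flow (3.3) on $\mathcal K\times\operatorname{int}\Theta$ realizes $\mathcal O$, then the plant robustly sustains $\mathcal O$.

*Proof.* The proof is in §E. ∎

**Proposition 5.6.** Under Condition 5.3, suppose that the time-$T$ map of (5.3) realizes $\mathcal O$ for some $T>0$. Then for any $\gamma,\rho>0$, some single-input plant with $d=2|\mathcal I|+1$ robustly sustains $\mathcal O$.

*Proof.* For $t>0$, replacing $(\Sigma_0,\gamma,\eta,\lambda)$ by $(t\Sigma_0,t\gamma,\eta/t,\lambda/t)$ changes neither $G$ nor $\rho$. We may therefore assume $\gamma=1/\rho$ and apply Lemmas 5.4, 5.2 and 5.5 in turn. ∎

### 5.3 Proof of Universality

*Proof of Theorem 4.3.* We first place the given flow on an attracting manifold in $\mathbb C^n$. Embed $\mathcal M$ in some $\mathbb R^{n-2}$, and let $W$ be the vector field that generates $\Phi$. Put $\omega_j=n+j-1$, so that $\omega_n<2\omega_1$. Define
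$$\mathcal R_\varphi=\operatorname{diag}(e^{\mathrm i\omega_j\varphi}),\qquad\iota(p,\varphi)=\mathcal R_\varphi(1,1,p).$$
At $z=\iota(p,\varphi)$ we have $z_2\bar z_1=e^{\mathrm i\varphi}$. Hence $\iota$ embeds $\mathcal M\times\mathbb S$ as a submanifold $\mathcal N\subset\mathbb C^n\setminus\{0\}$.

Let $\Gamma$ be the compact group of isometries generated by the maps $\mathcal R_\varphi$ and complex conjugation. It preserves $\mathcal N$ and the vector field $\hat W=\iota_*(W,0)$. The nearest-point projection $\pi$ onto $\mathcal N$ is therefore $\Gamma$-equivariant, and so is the field
$$Y(z)=T^{-1}\hat W(\pi(z))-(z-\pi(z)),$$
defined near $\mathcal N$. Using a cutoff that depends only on the distance to $\mathcal N$, extend $Y$ to a smooth equivariant field on $\mathbb C^n$ that equals $-z$ near the origin.

On $\mathcal N$, the time-$T$ map of $Y$ is $\iota\circ(\Phi\times\mathrm{id})\circ\iota^{-1}$. It satisfies the tangential bound of §2.2 with a constant $\kappa_2$ that does not depend on $T$. Since $\hat W(\pi(z))$ is orthogonal to $z-\pi(z)$, the distance to $\mathcal N$ decays exactly like $e^{-t}$ near $\mathcal N$. Choose $T$ with $e^{-T/2}<\kappa_2$. Then the time-$T$ map of (5.3), with $Y$ in place of $P$, realizes $\mathcal O$.

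Next, approximate $Y$ in $C^1$ by polynomials in $z$ and $\bar z$, on a large ball centered at the origin. Average the approximations over $\Gamma$. They still converge to $Y$. By equivariance, their $j$th components have real coefficients and contain only monomials $z^\alpha\bar z^\beta$ with $\omega_\alpha-\omega_\beta=\omega_j$.

Such a monomial has $\alpha\ne0$. If $\beta=0$, then $\alpha=e_j$, because the frequencies are distinct and $\omega_j<2\omega_1$. The coefficient of $z_j$ tends to $-1$, so resetting it to $-1$ preserves convergence. The resulting fields satisfy Condition 5.3 for suitable sets $\mathcal I$.

By Lemma F.1, the time-$T$ map of (5.3) realizes $\mathcal O$ for a sufficiently good approximation $P$. Proposition 5.6 completes the proof. ∎

### 5.4 Proof of Cycles and Chaos

*Proof of Theorem 4.4.* Take $\omega_j=n+j-1$, $\mathcal I=\{e_j,2e_j,3e_j:1\le j\le n\}$, and
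$$P_j(z)=-z_j(1-|z_j|^2)(1-|z_j|^2/4)=-z_j+\tfrac54z_j^2\bar z_j-\tfrac14z_j^3\bar z_j^2.$$
For each nonempty $J$, consider the torus on which $|z_j|=2$ for $j\in J$, $z_j=0$ for $j\notin J$, and $\xi_0=0$. It consists of equilibria of (5.3), and its normal eigenvalues belong to $\{-6,-1,-1/2\}$. The union of these tori is therefore normally attracting for the time-one map.

Proposition 5.6 now applies with $|\mathcal I|=3n$. By Lemma 4.1, the resulting tori contain no fixed point of $G$. ∎

*Proof of Corollary 4.5.* Let $\Phi$ be the time-one map of the suspension of a hyperbolic automorphism of the two-torus. Then $\Phi\times\mathrm{id}$ has a uniformly expanded invariant line field that dominates an invariant complement. By the cone criterion, this property holds on a $C^1$-open neighborhood $\mathcal O$. Apply Theorem 4.3 to $\mathcal O$.

On $\mathcal N_\eta$, an iterate of $G$ stretches curves tangent to the unstable cones exponentially. Arclength and distance are comparable on short pieces of such curves. Equally spaced points on the successive images of one curve thus give exponentially many separated orbit segments, and the entropy is positive.

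The normal directions are contracted, so the line field also dominates a complement in the ambient space. An iterate of $G$ therefore preserves and expands a cone field on a neighborhood of $\mathcal N_\eta$. Every orbit from $\mathcal U$ eventually stays in this neighborhood, and $DG$ is invertible on $\mathcal Z$ for small $\eta$. This gives the positive exponent. ∎

## A Proof of Lemma 4.1

The saddle point is fixed by (3.2). Conversely, let $(K,\theta)$ be a fixed point and put $\Delta=V(K)-V(K_{\rm E})$. Then $K$ minimizes $C(\cdot;\theta)$, so $\langle\Delta,\theta\rangle\le0$. The variational inequality for the projection gives $\langle\Delta-\gamma(\theta-\tilde\theta),\tilde\theta-\theta\rangle\le0$. Hence
$$\langle\Delta,\tilde\theta\rangle+\gamma|\theta-\tilde\theta|^2\le0,$$
and (2.2) yields $(K,\theta)=(K_{\rm E},\tilde\theta)$.

By (2.2), the Hessian of $C(\cdot;\tilde\theta)$ at $K_{\rm E}$ is positive definite. Differentiate $|K-K_{\rm E}|^2+|\theta-\tilde\theta|^2/\rho$ along the linearization of (3.3). The mixed terms cancel, and what remains is negative definite. The Jacobian $\Lambda$ of (3.3) at the saddle point is therefore Hurwitz. It follows that $DG=I+\eta\Lambda+O(\eta^2)$ has spectral radius less than one for small $\eta$. ∎

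## B Proof of Lemma 5.1

The matrix $A-Bk^\top$ sends $B$ to $-sB$ and induces the same map as $A$ on $\mathbb R^d/\mathbb RB$. It is therefore stable exactly when $|s|<1$.

Define $g=A\Sigma_Kk$, $U=k^\top\Sigma_Kk$, and $\Delta=-gB^\top-Bg^\top+UBB^\top$. Equation (2.1) reads
$$\Sigma_K=\Sigma_0+A\Sigma_KA^\top+\Delta.$$
Since $AB=0$, we have $A\Delta A^\top=0$. Thus $\Sigma_K-\Delta$ solves the equation that defines $\Sigma_{\rm E}$, and $\Sigma_K=\Sigma_{\rm E}+\Delta$. Substituting this into the definitions of $g$ and $U$ gives
$$g=A\Sigma_{\rm E}k-sAg,\qquad U=k^\top\Sigma_{\rm E}k-2s\,k^\top g+s^2U,$$
which are the stated formulas.

Finally, $B^\top g=0$, so $C(K;\tilde\theta)-C(0;\tilde\theta)=\operatorname{Tr}\Delta+U=2U$. This is positive for $K\ne0$, and hence $K_{\rm E}=0$. ∎

## C Proof of Lemma 5.2

**The plant.** Split vectors in $\mathbb R^d$ as $k=(k_1,k_2,k_3)\in\mathbb R^N\times\mathbb R\times\mathbb R^N$. Put
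$$b=(1+|c|^2)^{-1/2},\qquad L=-\frac{\Omega^{-1}M\Omega^{-1}}{b\chi},\qquad\nu=1+2\|S^{-1/2}\Omega\|^2,$$
where $\chi>0$ is so large that $\|S^{-1/2}\Omega L^\top S^{1/2}\|\le1/2$. None of these quantities depends on $\epsilon$. With $\sigma=\epsilon\sqrt{2\rho}$, define $B$, $A$, and a symmetric matrix $\Sigma_{\rm E}$ by
$$\begin{aligned}B&=b\,(c,1,0),\\ Ak&=\bigl(0,\ 0,\ \sigma^{-1}\Omega S^{-1}(k_1-ck_2)+\Omega Lk_3\bigr),\\ k^\top\Sigma_{\rm E}k&=k_1^\top Sk_1+l^2/8+\nu|r|^2,\end{aligned}$$
where $l=c^\top k_1+k_2$ and $r=k_3/\sigma-L^\top Sk_1$. Then $|B|=1$, $AB=0$, $B^\top A=0$, and $\Sigma_{\rm E}\succ0$.

Differentiating the quadratic form gives $\Sigma_{\rm E}k=(Sk_1+lc/8-\nu SLr,\ l/8,\ \nu r/\sigma)$. Applying $A$, we obtain
$$A\Sigma_{\rm E}k=(0,0,\Omega k_1/\sigma). \tag{C.1}$$
The first block of $A^\top k$ is $S^{-1}\Omega k_3/\sigma$. By (C.1),
$$k^\top A\Sigma_{\rm E}A^\top k=\bigl|S^{-1/2}\Omega(r+L^\top Sk_1)\bigr|^2\le(\nu-1)|r|^2+\tfrac12k_1^\top Sk_1.$$
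Hence $\Sigma_0:=\Sigma_{\rm E}-A\Sigma_{\rm E}A^\top$ is positive definite, and $A$ is stable by Lyapunov's criterion. Lemma 5.1 applies to the plant $(A,B,\Sigma_0)$ and gives
$$g=(0,0,g_3),\qquad g_3=\sigma^{-1}(I+s\Omega L)^{-1}\Omega k_1.$$

**Coordinates for the cost.** Let $\mathcal L$ be the space of pairs $(wB^\top+Bw^\top+tBB^\top,\ t)$ with $w=(0,0,w_3)$ and $t\in\mathbb R$. Let $q$ be the third block of $QB$, let $\tau=R+B^\top QB$, and let $\theta^\perp$ be the orthogonal projection of $\theta-\tilde\theta$ onto $\mathcal L^\perp$.

The inner product of $\theta-\tilde\theta$ with the pair above is $2w_3^\top q+t(\tau-2)$. Thus $(q,\tau-2,\theta^\perp)$ are linear coordinates for $\theta-\tilde\theta$. By Lemma 5.1, we have $V(K)-V(0)\in\mathcal L$ and
$$C(K;\theta)-C(0;\theta)=-2q^\top g_3+\tau U.$$
Since $\rho\gamma=1$, the cost equation in (3.3) becomes
$$\dot q=-\rho g_3-q,\qquad\dot\tau=2\rho U-(\tau-2),\qquad\dot\theta^\perp=-\theta^\perp.$$

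**Rescaling.** Make the linear substitution
$$k=\epsilon\chi\,(\xi,\ \xi_0,\ \sigma\zeta),\qquad q=-\epsilon\chi\sqrt{\rho/2}\;y,\qquad(\tau-2,\theta^\perp)=\epsilon v. \tag{C.2}$$
Then $s=\epsilon b\chi\ell$, $g_3=\chi f/\sqrt{2\rho}$, and $U=\epsilon^2\chi^2u$, where
$$\begin{aligned}f&=(I-\epsilon\ell M\Omega^{-1})^{-1}\Omega\xi=\Omega\xi+\epsilon\ell M\xi+O(\epsilon^2),\\ u&=\frac{u_0-2s\,\zeta^\top f}{1-s^2}=u_0+O(\epsilon),\\ u_0&=\xi^\top S\xi+\ell^2/8+\nu|\zeta-L^\top S\xi|^2.\end{aligned}$$
Here $O(\epsilon^j)$ denotes $\epsilon^j$ times a function that, on any bounded set of the variables, is jointly smooth in them and in $\epsilon$ near zero.

In these coordinates, $C(K;\theta)-C(0;\theta)=\epsilon^2\chi^2H$ with $H=\epsilon^{-1}y^\top f+\tau u$. The flow (3.3) is therefore
$$\begin{gathered}\dot\xi=-\partial_\xi H,\qquad\dot\xi_0=-\partial_{\xi_0}H,\qquad\dot y=\epsilon^{-1}f-y,\qquad\dot v=-v+O(\epsilon),\\ 2\rho\epsilon^2\dot\zeta=-\partial_\zeta H=-4\nu(\zeta-L^\top S\xi)+O(\epsilon).\end{gathered} \tag{C.3}$$
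With $X=(\xi,y,\xi_0,v)$, the first line has the form $\dot X=\epsilon^{-1}\mathcal JX+\hat F(X,\zeta,\epsilon)$, where $\hat F$ is smooth. On the set $\zeta=L^\top S\xi$, the last term of $u_0$ has zero gradient. Differentiating the remaining terms and using $\tau=2+O(\epsilon)$ gives $\hat F(X,L^\top S\xi,0)=F_0(X)$, with $F_0$ as in (5.1).

**Passage to the limit.** Take a compact neighborhood of the manifold on which the time-$T$ map of $\bar F_0$ realizes $\mathcal O$. Let $\mathcal B$ be a closed ball centered at the origin whose interior contains the trajectories of this neighborhood up to time $T$.

In the time variable $t/\epsilon$, system (C.3) satisfies the hypotheses of Lemma F.2. Its fast variable is $\zeta$, its critical manifold is $\zeta=L^\top S\xi$, and its fast Jacobian is $-(2\nu/\rho)I$. In the original time, the reduced system on $\mathcal B$ is
$$\dot X=\epsilon^{-1}\mathcal JX+F(X,\epsilon),\qquad F\in C^3,\quad F(\cdot,0)=F_0.$$
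By Lemmas F.3 and F.1, its time-$T$ map realizes $\mathcal O$ for all small $\epsilon$ with $T/\epsilon\in2\pi\mathbb Z$. The threshold in Lemma F.2 does not depend on the time span, so the time-$T$ map of (C.3) also realizes $\mathcal O$.

The trajectories involved stay in a bounded set of $(X,\zeta)$ that does not depend on $\epsilon$. By (C.2), they satisfy $|s|<1$ and $\theta\in\operatorname{int}\Theta$ when $\epsilon$ is small. ∎

## D Proof of Lemma 5.4

**Choice of the matrices.** Index the coordinates of $\mathbb R^N$ by $\mathcal I$, and abbreviate the index $e_j$ to $j$. For each $\alpha$ with $|\alpha|\ge2$, choose $j(\alpha)$ with $\alpha_{j(\alpha)}\ge1$, and call $\alpha'=\alpha-e_{j(\alpha)}$ the parent of $\alpha$. For a parameter $\mu\in(0,1)$, set $\Omega_{\alpha\alpha}=\omega_\alpha$ and
$$(c_\alpha,S_{\alpha\alpha})=\begin{cases}(1,\ 1/8),&|\alpha|=1,\\ (0,\ 1/(2\mu)-1/4),&|\alpha|\ge2.\end{cases}$$
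Let $M=M^++M^-$, where $M^+$ is symmetric and $M^-$ is skew-symmetric. Their entries are zero except for
$$\begin{aligned}M^+_{\alpha\alpha'}=M^+_{\alpha'\alpha}&=2&&\text{for }|\alpha|\ge2,\\ M^-_{\beta\alpha}=-M^-_{\alpha\beta}&=2\mu^{2-|\alpha|-|\beta|}p_{\alpha\beta}&&\text{for }\omega_\alpha-\omega_\beta\in\{\omega_1,\dots,\omega_n\}.\end{aligned}$$
Neither matrix links two indices of equal frequency.

**The averaged system.** Put $a=\xi+\mathrm iy$. The first two equations of (5.1) become
$$\dot a=\mathrm i\epsilon^{-1}\Omega a+\mathrm i\ell M^+a+\mathrm i\ell M^-\bar a-(y^\top M\xi)c-\bigl(\ell c/2+4S\operatorname{Re}a+\mathrm i\operatorname{Im}a\bigr),$$
where
$$\ell=\xi_0+\tfrac12\sum_{j=1}^n(a_j+\bar a_j),\qquad y^\top M\xi=\tfrac12\operatorname{Im}(a^\top M^+a)+\tfrac{\mathrm i}2\,\bar a^\top M^-a.$$

Assign the frequencies $\omega_\alpha$, $-\omega_\alpha$ and $0$ to $a_\alpha$, $\bar a_\alpha$ and $\xi_0$, respectively. In the equation for $a_\alpha$, the average (5.2) retains exactly the monomials of total frequency $\omega_\alpha$. We examine the terms in order.

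- In $\mathrm i\ell(M^+a)_\alpha$, only the parent and the children of $\alpha$ occur. Since $\omega_1,\dots,\omega_n$ are distinct, the surviving terms are $\mathrm ia_{j(\alpha)}a_{\alpha'}$, when $|\alpha|\ge2$, and $\mathrm i\sum_{\beta:\beta'=\alpha}\bar a_{j(\beta)}a_\beta$.
- Every monomial in $\mathrm i\ell M^-\bar a$ has frequency at most $\omega_n-\omega_1<\omega_1$, so none survives.
- The term $-(y^\top M\xi)c$ enters only the equations with $\alpha=e_j$. Its $M^+$ part has frequencies of absolute value at least $2\omega_1>\omega_j$ and disappears. Its $M^-$ part leaves $-\frac{\mathrm i}2\sum_{\omega_\alpha-\omega_\beta=\omega_j}M^-_{\beta\alpha}\bar a_\beta a_\alpha$.
- The linear terms leave $-(c_\alpha/4+2S_{\alpha\alpha}+1/2)a_\alpha$. This is $-a_\alpha$ for $|\alpha|=1$ and $-a_\alpha/\mu$ otherwise.

In the equation for $\xi_0$, only monomials of frequency zero survive. There are none in $y^\top M\xi$, so this equation becomes $\dot\xi_0=-\xi_0/2$.

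Now substitute $a_\alpha=-\mathrm i\mu^{|\alpha|-1}z_\alpha$. The system $\dot X=\bar F_0(X)$ becomes exactly
$$\begin{aligned}\dot z_j&=-z_j+\sum_{\omega_\alpha-\omega_\beta=\omega_j}p_{\alpha\beta}z_\alpha\bar z_\beta-\mu\sum_{\beta:\beta'=e_j}\bar z_{j(\beta)}z_\beta,\\ \mu\dot z_\alpha&=-z_\alpha+z_{j(\alpha)}z_{\alpha'}-\mu^2\sum_{\beta:\beta'=\alpha}\bar z_{j(\beta)}z_\beta\qquad(|\alpha|\ge2),\\ \dot\xi_0&=-\xi_0/2,\qquad\dot v=-v.\end{aligned} \tag{D.1}$$

**Elimination of the damped oscillators.** System (D.1) satisfies the hypotheses of Lemma F.2 with small parameter $\mu$. By induction on $|\alpha|$, its critical manifold is $z_\alpha=z^\alpha$. When the indices are ordered by degree, the fast Jacobian is triangular with diagonal entries $-1$. As $\mu\to0$, the reduced system on any ball therefore converges in $C^1$ to (5.3) together with $\dot v=-v$.

The manifold on which the time-$T$ map of (5.3) realizes $\mathcal O$ lies in $\{\xi_0=0\}$. The direction of $\xi_0$ is thus normal to it, which forces $\kappa_1\ge e^{-T/2}$ in §2.2. Adjoining $\dot v=-v$ adds only normal directions with contraction factor $e^{-T}<\kappa_1$, so it preserves realization.

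By Lemmas F.1 and F.2, the time-$T$ map of (D.1) realizes $\mathcal O$ for all small $\mu$. Fixing one such $\mu$ proves the lemma. ∎

## E Proof of Lemma 5.5

Let $\phi_t$ be the flow of (3.3), and let $\phi_T$ realize $\mathcal O$ on $\mathcal N$. For small $|t|$, the set $\phi_t(\mathcal N)$ is close to $\mathcal N$ and is mapped onto itself by $\phi_T$. By Lemma F.1, it lies in $\mathcal N$. Hence $\mathcal N$ is invariant under the whole flow.

Choose a compact neighborhood $\mathcal Z\subset\mathcal K\times\operatorname{int}\Theta$ of $\mathcal N$ that excludes the saddle point. Choose a smaller compact neighborhood $\mathcal W$ whose trajectories stay in the interior of $\mathcal Z$ up to time $T+1$.

Let $\mathcal F$ be the vector field in (3.3). For small $\eta$, the projection is inactive on $\mathcal Z$, and $G=\mathrm{id}+\eta\mathcal F+O(\eta^2)$ in $C^2(\mathcal Z)$. Thus $(G,DG)$ is a consistent one-step method for the flow and its variational equation. Put $m_\eta=\lceil T/\eta\rceil$. By the discrete Gronwall inequality, the first $m_\eta$ iterates of $\mathcal W$ stay in $\mathcal Z$, and
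$$G^{m_\eta}\to\phi_T\quad\text{in }C^1(\mathcal W)\text{ as }\eta\to0.$$
The expert depends continuously on the plant. These statements therefore remain true if $(A,B,\Sigma_0,\gamma,\rho)$ tends to its given value together with $\eta\to0$. The rest of the proof uses only these statements and bounds on $\mathcal Z$, so it also yields robustness.

Lemma F.1 provides a fixed open set $\mathcal U\subset\mathcal W$ and manifolds $\mathcal N_\eta\to\mathcal N$ on which $G^{m_\eta}$ realizes $\mathcal O$. For small $\eta$, the set $G(\mathcal N_\eta)$ lies in $\mathcal U$ and is mapped onto itself by $G^{m_\eta}$. Hence $G(\mathcal N_\eta)\subseteq\mathcal N_\eta$. Equality holds because $G^{m_\eta}(\mathcal N_\eta)=\mathcal N_\eta$. Since $G$ is close to the identity, it preserves each component. This proves (i).

The map $G^{m_\eta}$ sends $\mathcal U$ into itself, and its iterates converge there to $\mathcal N_\eta$. Together with the invariance of $\mathcal N_\eta$ under $G$, this proves (ii).

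For (iii), there are constants $c_1,c_2>0$ such that, on $\mathcal Z$,
$$|K-K_{\rm E}|+|\theta-\tilde\theta|\ge c_1,\qquad|V(K)-V(K_{\rm E})|\le c_2|K-K_{\rm E}|.$$
When $\lambda\gamma<1$, the update (3.2) gives
$$|\theta_{i+1}-\tilde\theta|\le(1-\lambda\gamma)|\theta_i-\tilde\theta|+\lambda c_2|K_{i+1}-K_{\rm E}|.$$
Summing over $i$ shows that the average of $|\theta_i-\tilde\theta|$ is at most $c_2/\gamma$ times the average of $|K_i-K_{\rm E}|$, up to a term that tends to zero. Therefore
$$\liminf_{m\to\infty}\frac1m\sum_{i=1}^m|K_i-K_{\rm E}|\ge\frac{c_1\gamma}{\gamma+c_2}.$$
Jensen's inequality and (2.2) now give (iii). ∎

## F Auxiliary Dynamical Lemmas

We state three standard results in the form in which we use them. The gap $\kappa_1<\kappa_2$ in §2.2 gives $T\mathcal N$ an invariant complement. A normally attracting manifold is thus normally hyperbolic with no unstable bundle, and the first lemma is the persistence theorem for such manifolds.

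**Lemma F.1 (Persistence, Theorem 4.1 in Hirsch et al. (1977)).** Let $\Psi$ realize $\mathcal O$ on $\mathcal N$, and let $\mathcal W$ be a neighborhood of $\mathcal N$ in the domain of $\Psi$. There is an open set $\mathcal U$ with $\mathcal N\subset\mathcal U\subset\mathcal W$ such that every $\Psi'$ sufficiently $C^1$-close to $\Psi$ on $\mathcal W$ has the following properties.

- It realizes $\mathcal O$ on a manifold $\mathcal N'\subset\mathcal U$, and $\mathcal N'\to\mathcal N$ in $C^1$ as $\Psi'\to\Psi$.
- It maps $\mathcal U$ into itself, and its iterates converge to $\mathcal N'$ uniformly on $\mathcal U$. In particular, every subset of $\mathcal U$ that it maps onto itself lies in $\mathcal N'$.

**Lemma F.2 (Slow Manifolds).** Consider a system
$$\dot X=f_1(X,w,\epsilon),\qquad\epsilon\dot w=f_2(X,w,\epsilon).$$
Let $w_0$ be a smooth function, and suppose that $f_1$ and $f_2$ are smooth near the points $(X,w_0(X),0)$. Suppose that $f_2=0$ and $\partial_wf_2$ is Hurwitz at these points. For every closed ball $\mathcal B$, there are $\epsilon_0>0$ and a $C^3$ function $w_\epsilon(X)$ on $\mathcal B\times[0,\epsilon_0]$, extending $w_0$, such that the following hold for $0<\epsilon\le\epsilon_0$.

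(a) The vector field is tangent to the graph of $w_\epsilon$.

(b) For any $T>0$, if the time-$T$ map of the reduced system $\dot X=f_1(X,w_\epsilon(X),\epsilon)$ on $\operatorname{int}\mathcal B$ realizes $\mathcal O$, then so does the time-$T$ map of the full system.

*Proof.* The existence of $w_\epsilon$ with property (a) is the theorem of Fenichel (1979); see also Jones (1995, Theorem 2).

For (b), lift the manifold to the graph and use the coordinates $(X,w-w_\epsilon(X))$. Along an orbit in the graph, the variational equation is block triangular. Its first diagonal block is the variational equation of the reduced system, whose coefficient matrix has norm at most a constant $\Lambda_0$ independent of $\epsilon$. Its second diagonal block is
$$\epsilon\dot{\hat w}=\bigl(D(X(t))+O(\epsilon)\bigr)\hat w,\qquad D(X)=\partial_wf_2(X,w_0(X),0).$$

Let $Z(X)\succ0$ solve $D^\top Z+ZD=-I$. Since $\dot X$ is bounded, differentiating $\hat w^\top Z(X)\hat w$ shows that $\hat w$ decays at least like $e^{-\Lambda_1t/\epsilon}$, for some $\Lambda_1>0$ and all small $\epsilon$. Decrease $\epsilon_0$ so that $\Lambda_1/\epsilon_0>\Lambda_0$.

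For the reduced time-$T$ map we may take $\kappa_2\ge e^{-\Lambda_0T}$. By triangularity, the $i$th iterate of the full map acts on the normal quotient with norm
$$O\bigl((1+i)\max\{\kappa_1,e^{-\Lambda_1T/\epsilon}\}^i\bigr).$$
The maximum is less than $\kappa_2$, so the lifted manifold is normally attracting. It avoids the origin and carries the same dynamics as the original manifold. ∎

**Lemma F.3 (Averaging).** Let $\mathcal J$ be skew-symmetric with $e^{2\pi\mathcal J}=I$, and let $\mathcal B$ be a closed ball centered at the origin. Let $F$ be $C^3$ on $\mathcal B\times[0,\epsilon_0]$, and define $\bar F_0$ by (5.2) with $F_0=F(\cdot,0)$. Suppose that the $\bar F_0$-trajectories of a compact set $\mathcal W$ stay in $\operatorname{int}\mathcal B$ up to time $T$. Then, for small $\epsilon$, so do its trajectories under
$$\dot X=\epsilon^{-1}\mathcal JX+F(X,\epsilon).$$
As $\epsilon\to0$ with $T/\epsilon\in2\pi\mathbb Z$, the time-$T$ map of this system converges to that of $\bar F_0$ in $C^1(\mathcal W)$.

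*Proof.* We use the first-order averaging transformation (Sanders et al., 2007). Put $\tilde F(Y,\varphi)=e^{-\varphi\mathcal J}F_0(e^{\varphi\mathcal J}Y)$, and substitute
$$X=e^{t\mathcal J/\epsilon}\Bigl(Y+\epsilon\int_0^{t/\epsilon}\bigl(\tilde F(Y,\varphi)-\bar F_0(Y)\bigr)\,d\varphi\Bigr).$$
The integral is $2\pi$-periodic in $t/\epsilon$, and hence is bounded together with its derivatives in $Y$. The equation becomes $\dot Y=\bar F_0(Y)+O(\epsilon)$, where the error is measured in $C^1$ with respect to $Y$, uniformly in $t$.

We have $|X|=|Y|+O(\epsilon)$, and $X=Y$ whenever $t/\epsilon\in2\pi\mathbb Z$. Gronwall's inequality, applied to the equation for $Y$ and to its variational equation, gives both claims. ∎
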